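# Bregman/Legendre Functions and a Converse Theorem for Random Bregman Projections in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

The method of random Bregman projections seeks a common point of finitely many closed convex sets by projecting onto them, in any order, with respect to the distance induced by a Legendre function $f$. In 1997, Bauschke and Borwein proved that the iterates converge, both in norm and in Bregman distance, if $f$ is "Bregman/Legendre". If the sets share a point in the interior of $\operatorname{dom} f$, it suffices that $\operatorname{dom} f^*$ be open. We show that, in dimension at least three, both conditions are *necessary* for each individual Legendre function: whenever one fails, the corresponding conclusion already fails for alternating projections between a plane and one other convex set. For instance, for $f(x)=\sum_j \exp x_j$ on $\mathbb R^3$ the iterates can tend to infinity although the two sets intersect. In dimension two the converse is false. In every dimension, we reduce the Bregman/Legendre property to three elementary conditions along rays, and we determine which spectral functions on the Hermitian matrices have it. Convergence in norm alone is characterized, in dimension at least three, when the domain is locally polyhedral or has no segment in its boundary. Both converses also hold for Bregman proximal minimization, from dimension two on.

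Keywords: Bregman projection, Bregman/Legendre function, convex feasibility problem, Hermitian matrix, Legendre function, proximal minimization.

2020 Mathematics Subject Classification: Primary 90C25; Secondary 47J25, 52A41, 65K05.

## 1. Introduction

The *convex feasibility problem* asks for a common point of closed convex sets $C_1,\dots,C_N$. Bregman [4] proposed to project onto one set at a time, with nearness measured by

$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Which functions $f$ may be used?

Bauschke and Borwein [2] studied this question for *Legendre functions*. These are the closed convex proper functions that are differentiable and strictly convex on $U:=\operatorname{int}(\operatorname{dom} f)\neq\emptyset$, and whose gradient tends to infinity in norm at each boundary point of $U$. For such $f$, every closed convex set $C$ meeting $U$ has a Bregman projection $P_C:U\to C\cap U$. Under the assumption

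$$C_1,\dots,C_N \text{ are closed, convex and meet } U,\qquad \textstyle\bigcap_i C_i\cap\operatorname{dom} f\ne\emptyset, \tag{A}$$

the *method of random Bregman projections* is

$$y_0\in U,\qquad y_{n+1}=P_{C_{r(n+1)}}y_n, \tag{M}$$

where $r$ takes each of the values $1,\dots,N$ infinitely often. Let us call $(y_n)$ *$D$-convergent* if $y_n\to y\in\operatorname{dom} f$ and $D(y,y_n)\to0$. The second requirement is the one used in Theorem 8.4 of [2] to show that the method minimizes $f$ over an intersection of hyperplanes.

**Fact 1.1.** (Theorem 8.1 in [2]) *Suppose $f$ is Legendre, (A) holds, and either*

(i) *$f$ is Bregman/Legendre (see Definition 3.1), or*

(ii) *$\bigcap_iC_i\cap U\neq\emptyset$ and $\operatorname{dom} f^*$ is open.*

*Then every sequence generated by (M) is $D$-convergent to a point of $\bigcap_iC_i$.*

The axioms of a Bregman/Legendre function were tailored to the proof of this fact. Similar hypotheses underlie proximal methods [5, 6], relaxation methods [10] and Bregman gradient methods [1]. The axioms themselves have since been examined. Solodov and Svaiter [15] found one of the classical ones redundant. Pauwels [13] proved that a Legendre function which is continuous on a compact domain satisfies Bregman's conditions exactly when it is strictly convex and its domain is a polytope. Such results describe the reach of the standard *proof*. They leave open whether the *method* works for other functions. In that direction, Bolte and Pauwels [3] constructed a particular Legendre function for which mirror descent does not converge.

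*Our aim is to show that, in dimension at least three, neither part of Fact 1.1 extends to a single further Legendre function, and to describe the admissible functions by conditions that are easy to check.*

We proceed as follows.

Section 2 gathers facts on Bregman distances, projections and polyhedrality.

In Section 3, we show that a Legendre function is Bregman/Legendre if and only if its domain has closed cones of feasible directions, it is strictly convex on its whole domain, and it has no asymptote along any ray (Theorem 3.4). This contains the one-dimensional criterion of [2], and it needs neither the compactness nor the continuity assumed in [13].

Section 4 contains examples. It was observed in [2] that the Bregman/Legendre property need not pass from a symmetric function to the induced function of Hermitian matrices. Theorem 4.4 says exactly when it does.

Section 5 is the heart of the paper. For an arbitrary Legendre function, we build a convex set that steers the iterates towards a prescribed ray while keeping their Bregman distance from its origin bounded below.

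The main results are in Section 6. In dimension at least three, they are the converses of both parts of Fact 1.1 (Theorems 6.1 and 6.2) and a criterion for convergence in norm alone on two classes of domains (Theorem 6.3). The corresponding converses for proximal minimization hold from dimension two on (Theorem 6.5).

Throughout,

$$E=\mathbb R^J,\qquad f \text{ is Legendre on } E,\qquad U=\operatorname{int}(\operatorname{dom} f).$$

Our notation follows [14]. A *plane* is a two-dimensional affine subspace, a function is *coercive* if its lower level sets are bounded, and $h^+=\max\{h,0\}$.

## 2. Tools

### 2.1. Bregman distances

**Fact 2.1.** (Fact 2.9, Proposition 3.2, Theorem 3.7 and Corollary 3.11 in [2])

(i) *$\nabla f$ is a homeomorphism from $U$ onto $\operatorname{int}(\operatorname{dom} f^*)$.*

(ii) *For $y\in U$, the function $D(\cdot,y)=f+f^*(\nabla f(y))-\langle\nabla f(y),\cdot\rangle$ is closed, convex and coercive, and it vanishes only at $y$.*

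(iii) *$\operatorname{dom} f^*$ is open if and only if $D(c,\cdot)$ is coercive for every $c\in U$.*

Suppose $a,b\in\operatorname{dom} f$, $m=(a+b)/2$, and $x,y\in U$. Expanding the definition gives

$$D(a,y)=D(a,x)+D(x,y)+\langle\nabla f(x)-\nabla f(y),a-x\rangle, \tag{1}$$

$$D(a,x)+D(b,x)-2D(m,x)=f(a)+f(b)-2f(m). \tag{2}$$

Moreover, if $\varphi(t)=f(a+tq)-f(a)$, then for those $t>0$ with $a+tq\in U$,

$$D(a,a+tq)=t\varphi'(t)-\varphi(t),\quad\text{which is nondecreasing in } t. \tag{3}$$

**Lemma 2.2.** *Suppose $Q\subseteq U$ is compact and $\rho>0$. Then there is $\gamma>0$ such that $\|y-c\|<\rho$ whenever $c\in Q$, $y\in U$, and $\min\{D(c,y),D(y,c)\}<\gamma$.*

**Proof.** Shrink $\rho$ so that the closed $\rho$-neighbourhood of $Q$ lies in $U$. Let $\gamma$ be the least value of $\min\{D(c,y),D(y,c)\}$ for $c\in Q$ and $\|y-c\|=\rho$. By (3) and convexity, both distances are nondecreasing as $y$ moves away from $c$ along a ray. □

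**Lemma 2.3.** *Suppose $(y_n)$ lies in $U$.*

(i) *If $c_n\to c\in U$ and $(D(c_n,y_n))$ is bounded, then $(\nabla f(y_n))$ is bounded and all cluster points of $(y_n)$ lie in $U$. If in addition $\operatorname{dom} f^*$ is open, then $(y_n)$ has a cluster point.*

(ii) *If $a\in\operatorname{dom} f$, $(D(a,y_n))$ is bounded, $y_n\to y$, and $(a+y)/2\in U$, then $y\in U$.*

**Proof.** (i): Let $p_n=\nabla f(y_n)$, and let $f\le L$ on the ball of radius $2\rho$ about $c$. For large $n$,

$$D(c_n,y_n)-f(c_n)=f^*(p_n)-\langle p_n,c_n\rangle\ge\rho\|p_n\|-L .$$

Hence $(p_n)$ is bounded, and so $(y_n)$ cannot cluster at the boundary of $U$. Also $(f^*(p_n))$ is bounded above, so $(p_n)$ has a cluster point in $\operatorname{dom} f^*$. If this set is open, apply Fact 2.1.(i).

(ii): Put $c_n=(a+y_n)/2$. By convexity, $D(c_n,y_n)\le\frac12D(a,y_n)$. Now use (i). □

### 2.2. Bregman projections and proximal steps

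Let $C$ be closed and convex with $C\cap U\neq\emptyset$, and let $y\in U$. By Theorem 3.12 and Proposition 3.16 in [2], $D(\cdot,y)$ has a unique minimizer $P_Cy$ over $C$. This point lies in $U$, the vector $\nabla f(y)-\nabla f(P_Cy)$ is normal to $C$ at $P_Cy$, and

$$D(c,P_Cy)+D(P_Cy,y)\le D(c,y),\qquad\forall c\in C\cap\operatorname{dom} f. \tag{4}$$

We also consider *Bregman proximal minimization* [5, 6]:

$$y_0\in U,\qquad y_{n+1}=\operatorname{argmin}\,\{g+D(\cdot,y_n)\}. \tag{PM}$$

Here $g$ is closed, convex and bounded below, with $\operatorname{dom} g\cap U\ne\emptyset$. A minimizer exists by coercivity. By the sum rule, $f$ has a subgradient there, so the minimizer lies in $U$ and is unique. Moreover, $\nabla f(y_n)-\nabla f(y_{n+1})\in\partial g(y_{n+1})$. By (1),

$$D(c,y_{n+1})+g(y_{n+1})-g(c)\le D(c,y_n),\qquad\forall c\in\operatorname{dom} f\cap\operatorname{dom} g. \tag{5}$$

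The counterpart of (A) is

$$g\text{ is closed convex proper},\quad\operatorname{dom} g\cap U\neq\emptyset,\quad\operatorname{argmin} g\cap\operatorname{dom} f\ne\emptyset. \tag{B}$$

Under (B), summing (5) shows that $g(y_n)\to\min g$. Thus every cluster point of $(y_n)$ minimizes $g$.

The next proof is a local form of an argument from [7] and [2].

**Proposition 2.4.** *Suppose $(y_n)$ is generated by (M) under (A), or by (PM) under (B). If it has a cluster point $z\in U$, then $y_n\to z$, and $z$ lies in $\bigcap_iC_i$ or in $\operatorname{argmin} g$, respectively.*

**Proof.** By Lemma 2.2, convergence follows once $(D(z,y_n))$ is eventually nonincreasing. For (PM), this is (5).

For (M), inequality (4) gives $D(y_{n+1},y_n)\to0$. Choose $\rho$ such that the closed ball of radius $2\rho$ about $z$ lies in $U$ and misses every $C_i$ not containing $z$. Take $\gamma$ from Lemma 2.2 for the closed ball of radius $\rho$. If $n$ is large and $D(z,y_n)<\gamma$, then $\|y_n-z\|<\rho$ and $\|y_{n+1}-y_n\|<\rho$. Hence $z\in C_{r(n+1)}$, and $D(z,y_{n+1})\le D(z,y_n)$. By induction this persists for all later $n$. In particular, $z$ lies in every $C_i$. □

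### 2.3. Polyhedrality

For a convex set $S$ and $a\in S$, let

$$T_S(a)=\{\lambda(x-a):\lambda\ge0,\ x\in S\}$$

be the cone of feasible directions. We say $S$ is *polyhedral at* $a$ if it coincides near $a$ with a closed polyhedron. In that case $T_S(a)$ is polyhedral, and $S$ coincides with $a+T_S(a)$ near $a$. For closed sets, the following lemma goes back to Klee [11].

**Lemma 2.5.** *If $S$ is convex and $T_S(a)$ is closed for every $a\in S$, then $S$ is polyhedral at each of its points.*

**Proof.** Let $T=T_S(a)$ and $L=T\cap(-T)$. We use downward induction on $\dim L$. Write $T=L+T_0$, where $T_0=T\cap L^\perp$ is a closed pointed cone.

Take $q\in T_0\setminus\{0\}$, scaled so that $a+2q\in S$, and put $b=a+q$. The cone $T_S(b)$ contains $L+\mathbb Rq$, so $S$ is polyhedral at $b$ by induction. Since $b+T_S(b)=a+T_S(b)$, we have

$$S\subseteq a+T\subseteq b+T_S(b),$$

and the outer sets coincide near $b$. Thus $T_0$ is polyhedral at each of its nonzero points. If $T_0\ne\{0\}$, a compact base of $T_0$ therefore has only finitely many extreme points.

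In any case, $T$ is generated by finitely many vectors $q_j$, and we may take $a+q_j\in S$. The convex hull of $a$ and the points $a+q_j$ lies in $S$ and coincides with $a+T$ near $a$. □

The next lemma is known; see [16] and Proposition 2 in [13].

**Lemma 2.6.** *Suppose $M$ is an affine subspace and $S=M\cap\operatorname{dom} f$ is polyhedral at $y\in S$. Then $f|_S$ is continuous at $y$, and $D(y,y_n)\to0$ whenever $y_n\in M\cap U$ and $y_n\to y$.*

**Proof.** A closed convex function is continuous on each polytope in its domain (Theorems 10.2 and 20.5 in [14]). For large $n$ we have $2y_n-y\in S$, and (2) gives

$$D(y,y_n)\le f(y)+f(2y_n-y)-2f(y_n)\to0. \qquad\square$$

**Corollary 2.7.** *Suppose $M$ is a line or plane meeting $U$, and $y$ is a non-extreme point of $M\cap\operatorname{dom} f$. Suppose further $a,\,2y-a\in\operatorname{dom} f$. If $x_n\in M\cap U$ and $x_n\to y$, then*

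$$\limsup_nD(a,x_n)\le f(a)+f(2y-a)-2f(y).$$

**Proof.** Near $y$, the set $M\cap\operatorname{dom} f$ coincides with $M$ or with a closed half-plane. Hence $D(y,x_n)\to0$ by Lemma 2.6. Apply (2). □

## 3. Bregman/Legendre functions

**Definition 3.1.** (Definition 5.2 in [2]) The Legendre function $f$ is *Bregman/Legendre* if the following hold, where all sequences lie in $U$.

BL0. $\operatorname{dom} f^*$ is open.

BL1. $D(x,\cdot)$ is coercive for all $x\in\operatorname{dom} f\setminus U$.

BL2. If $x\in\operatorname{dom} f\setminus U$, $y_n\to y\notin U$, and $(D(x,y_n))$ is bounded, then $y\in\operatorname{dom} f$ and $D(y,y_n)\to0$.

BL3. If $x_n\to x$ and $y_n\to y$, with $x,y\in\operatorname{dom} f\setminus U$ and $D(x_n,y_n)\to0$, then $x=y$.

Write $T(a)=T_{\operatorname{dom} f}(a)$. The interior of this cone is $\{\lambda(x-a):\lambda>0,\ x\in U\}$. Consequently, if $q\in\operatorname{cl}T(a)$, $x\in U$, $\alpha\geq0$ and $\beta>0$, then

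$$a+t\big(\alpha q+\beta(x-a)\big)\in U\quad\text{for all small }t>0. \tag{6}$$

We say $f$ has an *asymptote* on the ray $a+\mathbb R_+q$, where $q\ne0$, if there are $\sigma,B\in\mathbb R$ with

$$|f(a+tq)-\sigma t|\le B,\qquad\forall t\ge0. \tag{7}$$

**Definition 3.2.** The *ray conditions* are:

R1. $T(a)$ is closed for every $a\in\operatorname{dom} f$.

R2. $f$ is strictly convex on $\operatorname{dom} f$.

R3. $f$ has no asymptote on any ray.

By Lemma 2.5, R1 says that $\operatorname{dom} f$ is polyhedral at each of its points. This includes all open domains. By Lemma 2.6, R1 makes $f$ continuous on $\operatorname{dom} f$.

**Lemma 3.3.** *Suppose R1 and R3 hold, $c\in\operatorname{dom} f$, and $(y_n)$ lies in $U$ with $D(c,y_n)\le\beta$. Then $(y_n)$ is bounded and its cluster points lie in $\operatorname{dom} f$.*

**Proof.** It suffices to consider a subsequence along which $t_n=\|y_n-c\|\to\tau\in\,]0,+\infty]$ and $q_n=(y_n-c)/t_n\to q$. Let

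$$\varphi_n(t)=f(c+tq_n)-f(c),\qquad\varphi(t)=f(c+tq)-f(c).$$

By (3), $(\varphi_n(t)/t)'\le\beta/t^2$ on $]0,t_n]$. Hence

$$\frac{\varphi_n(t)}t\le\frac{\varphi_n(s)+\beta}s,\qquad0<s\le t\le t_n .$$

By R1, $\varphi(s)$ is finite for some $s\in\,]0,\tau[$. For each such $s$, continuity gives $\varphi_n(s)\to\varphi(s)$.

If $\tau<+\infty$, take $t=t_n$. Then $(f(y_n))$ is bounded above, so the limit $c+\tau q$ lies in $\operatorname{dom} f$.

If $\tau=+\infty$, closedness of $f$ gives $\varphi(t)/t\le(\varphi(s)+\beta)/s$ for all $t\ge s$. Thus $\varphi$ is finite on $\mathbb R_+$, and this inequality holds for every $s>0$. The nondecreasing quotient $\varphi(t)/t$ has a finite limit $\sigma$, and $\sigma s-\beta\le\varphi(s)\le\sigma s$ for all $s>0$. This contradicts R3. □

**Theorem 3.4.** *A Legendre function is Bregman/Legendre if and only if it satisfies R1, R2 and R3.*

**Proof.** "⇐": BL0 and BL1 follow from Lemma 3.3 and Fact 2.1.(iii). BL2 follows from Lemmas 3.3 and 2.6. For BL3 we argue as in [15]. By (2),

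$$D(x_n,y_n)\ge f(x_n)+f(y_n)-2f\big(\tfrac12(x_n+y_n)\big).$$

Pass to the limit by continuity, and use R2.

"⇒": By BL0 and BL1, $D(a,\cdot)$ is coercive for every $a\in\operatorname{dom} f$.

R1: Suppose $q\in\operatorname{cl}T(a)\setminus T(a)$. Then $a\notin U$, and $a+\mathbb R_+q$ meets $\operatorname{dom} f$ only at $a$. By (6), there are directions $q_k\to q$ pointing from $a$ into $U$. On $(a+\mathbb R_+q_k)\cap U$, the continuous function $D(a,\cdot)$ tends to $0$ at $a$, by Lemma 2.6. It is unbounded there, by coercivity if the ray stays in $U$ and by Lemma 2.3.(ii) otherwise. So it equals $1$ at some point $x_k$. A subsequence of $(x_k)$ converges to some $y\in a+\mathbb R_+q$. By BL2, $y\in\operatorname{dom} f$ and $D(y,x_k)\to0$ along this subsequence. But then $y=a$, which is absurd.

R2: Otherwise $f$ is affine on a segment $[a,b]$, which must miss $U$. Let $y$ be its midpoint. Corollary 2.7 provides $y_n\to y$ with $D(a,y_n)\to0$. The points $x_n=(1-\frac1n)a+\frac1ny_n$ lie in $U$, tend to $a$, and satisfy $D(x_n,y_n)\to0$. This contradicts BL3.

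R3: Suppose (7) holds. By Corollary 2.7, each point $a+tq$ with $t>0$ is a limit of points $x\in U$ with $D(a,x)\le4B+1$. This contradicts coercivity. □

**Lemma 3.5.** *If $\operatorname{dom} f^*$ is not open, then $f$ has an asymptote on a ray contained in $U$.*

**Proof.** Pick $p\in\operatorname{dom} f^*\setminus\operatorname{int}(\operatorname{dom} f^*)$. The function $f-\langle p,\cdot\rangle$ is bounded below, but it is not coercive (Corollary 14.2.2 in [14]). Hence it is nonincreasing along all lines in some direction $q\ne0$ (Theorems 8.6 and 8.7 in [14]). For every $b\in U$, the ray $b+\mathbb R_+q$ lies in $U$, and $f-\langle p,\cdot\rangle$ is bounded on it. □

## 4. Examples

### 4.1. The ray conditions are independent

**Example 4.1.** The Legendre functions $\sum_j\exp x_j$, $\ \sum_j\ln(1+\exp x_j)$ and $\sqrt{1+\|x\|^2}$ have domain $E$. They violate only R3.

**Example 4.2.** For $J\ge2$, the Legendre function $-\sqrt{1-\|x\|^2}$ on the closed unit ball violates only R1. Its boundary behaviour is discussed in [13].

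**Example 4.3.** For $J\ge3$, the function $(\sum_jx_j)^2-(x_1\cdots x_J)^{1/(2J)}$ on the nonnegative orthant is Legendre. It is constant on the segment joining the first two unit vectors, and it violates only R2.

### 4.2. The Hermitian matrices

Let $\lambda(X)$ be the vector of eigenvalues of a Hermitian $J\times J$ matrix $X$, in decreasing order. Suppose $f$ is permutation-symmetric. By results of Lewis ([12]; see Fact 7.14 in [2]), $F=f\circ\lambda$ is Legendre, with domain $\lambda^{-1}(\operatorname{dom} f)$ and with $\operatorname{int}(\operatorname{dom} F)=\lambda^{-1}(U)$.

**Theorem 4.4.** *Suppose $J\ge2$ and $f$ is permutation-symmetric. Then $F=f\circ\lambda$ is Bregman/Legendre if and only if both of the following hold.*

(i) *$f$ is Bregman/Legendre.*

(ii) *Near each point of $\operatorname{dom} f\setminus U$, the set $\operatorname{dom} f$ coincides with a closed half-space with normal $\pm(1,\dots,1)$.*

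**Proof.** We use Theorem 3.4 throughout.

"⇒": The ray conditions pass to the subspace of diagonal matrices, which gives (i). Let $X\in\operatorname{dom} F$ be a boundary point, and let $A$ be the outer normal of a facet of the polyhedral cone $T_{\operatorname{dom} F}(X)$. The points $Y$ near $X$ on the corresponding facet of $\operatorname{dom} F$ maximize $\langle A,\cdot\rangle$ over $\operatorname{dom} F$, and hence over their unitary orbits. Differentiating along the orbit gives $AY=YA$. So the Hermitian matrices commuting with $A$ have real codimension at most one. For a non-scalar $A$, this codimension is at least two. Thus $A$ is a multiple of the identity, and (ii) follows.

"⇐": R1 for $F$ follows from (ii) and the continuity of $\lambda$.

R2: Let $d(X)$ be the diagonal of $X\in\operatorname{dom} F$. By Schur's theorem (Proposition 7.22 in [2]), $d(X)$ is a convex combination of permutations of $\lambda(X)$. Therefore $f(d(X))\le F(X)$. By R2 for $f$, equality forces $d(X)$ to be a permutation of $\lambda(X)$, and then comparison of Frobenius norms shows that $X$ is diagonal. Now suppose $F$ is affine on $[X,Y]$. We may assume that the midpoint $Z$ is diagonal. Then equality holds throughout

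$$2F(Z)\le f(d(X))+f(d(Y))\le F(X)+F(Y).$$

So $X$ and $Y$ are diagonal and equal.

R3: Suppose $|F(X+tW)-\sigma t|\le B$ for all $t\ge0$, where $W\neq0$. Choose an orthonormal basis that diagonalizes $W$ and the compressions of $X$ to the eigenspaces of $W$. Put $x=d(X)$ and $w=d(W)$. As above, $f(x+tw)\le\sigma t+B$.

By first-order perturbation theory for $W+X/t$ (Chapter II of [9]), the eigenvalues of $X+tW$ are the entries of $x+tw+e_t$, where $\|e_t\|=O(1/t)$ as $t\to+\infty$. Comparing traces shows that the entries of $e_t$ sum to zero. By (ii) and continuity, there are $L,B'>0$ such that $f(x+te_t/L)\le B'$ for all large $t$. With $t'=t/(1-L/t)$, convexity gives

$$\sigma t-B\le f(x+tw+e_t)\le(1-L/t)\,f(x+t'w)+(L/t)B' .$$

Thus $f(x+t'w)-\sigma t'$ is also bounded below for large $t'$. This contradicts R3 for $f$. □

**Corollary 4.5.** *Suppose $\varphi$ is Legendre on $\mathbb R$ and $J\geq2$. Then $X\mapsto\sum_j\varphi(\lambda_j(X))$ is Bregman/Legendre if and only if $\operatorname{dom}\varphi$ and $\operatorname{dom}\varphi^*$ are both open.*

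**Proof.** Condition (ii) holds for $(\operatorname{dom}\varphi)^J$ exactly when $\operatorname{dom}\varphi$ is open. In that case, BL1–BL3 are vacuous. □

## 5. Steering the iterates

We now turn each failure of a ray condition into a failure of the algorithms. The idea is to rotate a half-plane slowly about a point $a$ on its boundary. This pushes the iterates ahead of it while $D(a,\cdot)$ hardly decreases. Hundal [8] used slowly turning rays, encoded in one cone and one hyperplane, for orthogonal projections in Hilbert space. Convex functions with prescribed nested level sets are the main tool in [3]. Here $f$ is given in advance and may be only once differentiable, so we choose the half-planes adaptively.

### 5.1. Two schemes

Fix a plane $M$ and a point $x_0\in M\cap U$. For a function $g$ on $M$, put

$$\|g\|=\sup_{x\in M}\frac{|g(x)|}{1+\|x-x_0\|}.$$

Let $\mathcal G$ be the set of convex functions $g:M\to\mathbb R_+$ with $\|g\|<+\infty$, and let $Z(g)$ be the zero set of $g$. We associate with $g$ a sequence $(x_n)$ in $M\cap U$ by either of two schemes.

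- **Alternating projections** ($J\ge3$). Fix a unit vector $e$ orthogonal to $M-M$, and let $C_g=\{x+te:x\in M,\ t\ge g(x)\}$. If $C_g$ meets $U$, put $w_n=P_{C_g}x_n$ and $x_{n+1}=P_Mw_n$.
- **Proximal minimization** ($J\ge2$). Extend $g$ by $+\infty$ outside $M$, generate $(x_n)$ by (PM), and put $w_n=x_{n+1}$.

Let $\bar w_n$ be the orthogonal projection of $w_n$ onto $M$. Everything in this section applies to both schemes, since we use only the following properties.

**Proposition 5.1.**

(i) *If $c\in Z(g)\cap\operatorname{dom} f$, then $D(c,x_{n+1})\le D(c,w_n)\le D(c,x_n)$.*

(ii) *As a linear functional on $M-M$, the vector $\nabla f(x_n)-\nabla f(x_{n+1})$ is a nonnegative multiple of a subgradient of $g$ at $\bar w_n$.*

(iii) *The sequence is defined for an open set of $g\in\mathcal G$, and each $x_n$ depends continuously on $g$.*

(iv) *If $Z(g)$ meets $U$, then the sequence is defined. Either $\|x_n\|\to+\infty$, or $(x_n)$ converges to a point $z(g)\in Z(g)\cap U$.*

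**Proof.** (i): Use (4) or (5).

(ii): In the first scheme, $\nabla f(x_n)-\nabla f(w_n)$ is normal to the epigraph of the finite convex function $g$, and $\nabla f(w_n)-\nabla f(x_{n+1})$ is orthogonal to $M-M$. In the second scheme, this is the optimality condition.

(iii): Suppose $g_k\to g$, where $C_g$ meets $U$. The convergence is locally uniform. So each point of $C_g$ is a limit of points of $C_{g_k}$, and all cluster points of sequences drawn from the sets $C_{g_k}$ lie in $C_g$. In particular, $C_{g_k}$ eventually meets $U$.

Let $y_k\to y\in U$ and $w=P_{C_g}y$. Choose $c_k\in C_{g_k}$ with $c_k\to w$, and a small closed ball about $w$ in $U$. Suppose $P_{C_{g_k}}y_k$ lies outside the ball for infinitely many $k$. The segment joining it to $c_k$ then meets the sphere at a point $b_k\in C_{g_k}$ with $D(b_k,y_k)\le D(c_k,y_k)$. A cluster point of $(b_k)$ is a second minimizer of $D(\cdot,y)$ over $C_g$, which is impossible. Hence $P_{C_{g_k}}y_k\to w$. The same argument applies to $P_M$, and to the minimizers of $g_k+D(\cdot,y_k)$ over $M$. Now use induction on $n$.

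(iv): Combine (i), Lemma 2.3.(i) and Proposition 2.4. □

Let $\mathcal H$ be a family of affine functions on $M$. An *$\mathcal H$-sum* is a finite sum $g=\sum_j\epsilon_jh_j^+$ with $\epsilon_j>0$ and $h_j\in\mathcal H$. We call $\mathcal H$ *convergent* if, for every $\mathcal H$-sum $g$, the set $Z(g)$ meets $U$ and the limit $z(g)$ exists.

### 5.2. Rotation about a point

**Lemma 5.2.** *Let $u,v$ be affine coordinates on $M$ with origin $a\in\operatorname{dom} f$. Suppose $\mathcal H$ is convergent and contains $v-\theta u$ for all $\theta>0$. Let $G$ be a relatively open subset of $M\cap U$ on which $u,v>0$. Let $g=\sum_j\epsilon_jh_j^+$ be an $\mathcal H$-sum such that $z(g)\in G$ and each $h_j$ either has the form $v-\theta_ju$ or is negative on $G$.*

*Then, for every compact $Q\subseteq G$ and every $\eta>0$, one can add finitely many terms $\epsilon(v-\theta u)^+$ to $g$ so that the resulting $\mathcal H$-sum $g'$ satisfies*

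$$\|g'-g\|<\eta,\qquad z(g')\in G\setminus Q,\qquad D(a,z(g'))>D(a,z(g))-\eta .$$

**Proof.** We may assume $z(g)\in Q$. On $G$, write $\theta(x)=v(x)/u(x)$, and let $f_v$ be the partial derivative of $f|_M$ with respect to $v$.

*Step 1: constants.* Choose $\rho>0$ such that

$$Q'=\{x\in M:\operatorname{dist}(x,Q)\le2\rho\}\subseteq G .$$

Take $\gamma$ from Lemma 2.2 for $Q'$ and $\rho$, and let $\bar u=\max_{Q'}u$. For $z\in Q$, let $z^\delta$ be the point with coordinates $(u(z),\,v(z)-\delta u(z))$. Fix $\delta>0$ so small that

$$\|z^\delta-z\|<\rho\quad\text{and}\quad D(z^\delta,z)<\gamma,\qquad\forall z\in Q,$$

and

$$2\delta\bar u\,\big(\max_{Q'}f_v-\min_{Q'}f_v\big)<\eta/2. \tag{8}$$

Define

$$\Phi(x)=D(a,x)-2\delta\bar u\,f_v(x),$$

and fix an integer $m>\theta(z(g))/\delta$.

*Step 2: one move.* Let $z=z(g)\in Q$. Since $z^\delta\in G$, we have $\theta(z)-\delta>0$. Put

$$g_\epsilon=g+\epsilon\big(v-(\theta(z)-\delta)u\big)^+ .$$

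We claim that, for all small $\epsilon>0$, the point $z'=z(g_\epsilon)$ satisfies

$$z'\in Q',\qquad\theta(z')\le\theta(z)-\delta,\qquad\Phi(z')>\Phi(z)-\frac\eta{2m}. \tag{9}$$

Because $z\in Z(g)$, every function $v-\theta_ju$ occurring in $g_\epsilon$ has $\theta_j\ge\theta(z)-\delta$. The other functions are negative on $G$. Hence $z^\delta\in Z(g_\epsilon)$.

The sequence of $g$ converges to $z$. So, by Proposition 5.1.(iii), for small $\epsilon$ the sequence of $g_\epsilon$ has a term $x$ so close to $z$ that

$$x\in Q',\qquad D(z^\delta,x)<\gamma,\qquad\theta(x)<\theta(z)+\delta,\qquad\Phi(x)>\Phi(z)-\frac\eta{2m}.$$

By Proposition 5.1.(i) and the choice of $\gamma$, all later points $w_n$ and $x_n$ are within $\rho$ of $z^\delta$. Thus the later points $\bar w_n$ lie in $Q'$, and so does $z'$. Since $z'\in Z(g_\epsilon)$, the second assertion of (9) follows as well.

On $Q'$, only the functions $v-\theta_ju$ contribute to the subgradients of $g_\epsilon$. Sum Proposition 5.1.(ii) from $x$ onwards. Finitely generated cones are closed, so there are $\mu_j\ge0$ with

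$$\langle\nabla f(x)-\nabla f(z'),\,\cdot-a\rangle=\sum_j\mu_j(v-\theta_ju)\quad\text{on }M.$$

Comparing coefficients of $v$ gives $\sum_j\mu_j=f_v(x)-f_v(z')$. Also,

$$v(x)-\theta_ju(x)=u(x)\big(\theta(x)-\theta_j\big)\le2\delta\bar u .$$

Therefore, by (1),

$$D(a,z')\ge D(a,x)-\sum_j\mu_j\big(v(x)-\theta_ju(x)\big)\ge D(a,x)-2\delta\bar u\,\big(f_v(x)-f_v(z')\big).$$

This says that $\Phi(z')\ge\Phi(x)$, and (9) is proved.

*Step 3: repetition.* Repeat the move as long as the limit lies in $Q$, each time adding a term of norm less than $\eta/m$. Each move lowers $\theta$ by at least $\delta$, and $\theta>0$ on $Q'$. So after at most $m$ moves the limit lies in $Q'\setminus Q$. In total, $\Phi$ has dropped by less than $\eta/2$. By (8), $D(a,\cdot)$ has dropped by less than $\eta$. □

The next lemma merges infinitely many such constructions into one function.

**Lemma 5.3.** *Suppose $\mathcal H$ is convergent. Suppose $\mathcal H$-sums $g_1,g_2,\dots$ and relatively open neighbourhoods $V_k$ of $z(g_k)$ are chosen successively, and at each stage $\|g_{k+1}-g_k\|$ can be made arbitrarily small. Then the choices can be made so that $g_k\to g\in\mathcal G$, the sequence of $g$ is defined, and $x_{n_k}\in V_k$ for some $n_1<n_2<\cdots$.*

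**Proof.** Given $g_k$ and $V_k$, choose $n_k>n_{k-1}$ such that the $n_k$-th term of the sequence of $g_k$ lies in $V_k$. By Proposition 5.1.(iii), there is $\beta_k>0$ such that the sequence of every element of $\mathcal G$ within distance $\beta_k$ of $g_k$ is defined and has the same property. Require $\|g_{k+1}-g_k\|\le2^{-k}\min\{\beta_1,\dots,\beta_k\}$. The limit $g$ then satisfies $\|g-g_k\|\le\beta_k$ for all $k$. □

### 5.3. Steering towards a ray

**Theorem 5.4.** *Suppose $a\in\operatorname{dom} f$, $q\in\operatorname{cl}T(a)\setminus\{0\}$, and $x_0\in U\setminus(a+\mathbb Rq)$. Let $M$ be the plane through $a$, $a+q$ and $x_0$. Then there is $g\in\mathcal G$, with $g(a+\cdot)$ positively homogeneous, whose sequence is defined and has one of the following properties.*

(i) *$\|x_n\|\to+\infty$.*

(ii) *Some subsequence satisfies $D(a,x_{n_k})\ge\frac12D(a,x_0)$ for all $k$, and all cluster points of this subsequence lie on $a+\mathbb R_+q$.*

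**Proof.** Choose coordinates $(u,v)$ with $a=(0,0)$, $a+q=(1,0)$ and $x_0=(1,1)$. Let $\mathcal H=\{v-\theta u:\theta>0\}$. By (6), the zero set of each $\mathcal H$-sum meets $U$. If $\mathcal H$ is not convergent, then some $\mathcal H$-sum satisfies (i). So assume that $\mathcal H$ is convergent.

Let $G=\{x\in M\cap U:u(x)>0,\ v(x)>0\}$. Choose compact sets $Q_k\subseteq G$ such that each compact subset of $G$ lies in all but finitely many of them. Put $\beta=D(a,x_0)>0$.

Start with $g_1=(v-u)^+$, for which $z(g_1)=x_0$. Obtain $g_{k+1}$ from $g_k$ by Lemma 5.2, with $Q=Q_k$ and $\eta\le2^{-k-1}\beta$. The points $z_k=z(g_k)$ satisfy

$$z_{k+1}\in G\setminus Q_k,\qquad v(z_k)\le u(z_k),\qquad D(a,z_k)>\beta/2 .$$

Apply Lemma 5.3 with $V_k=\{x\in G:\|x-z_k\|<1/k,\ D(a,x)>\beta/2\}$.

Let $y$ be a cluster point of $(x_{n_k})$. It is also a cluster point of $(z_k)$, so $y\notin G$ and $0\le v(y)\le u(y)$. Suppose $v(y)>0$. Then $y\notin U$. By (6), the direction

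$$y-a=(u(y)-v(y))\,q+v(y)(x_0-a)$$

points from $a$ into $U$. As $y\in\operatorname{cl}U$, it follows that $(a+y)/2\in U$. Since $g(a)=0$, we have $D(a,x_n)\le\beta$ for all $n$. Now Lemma 2.3.(ii) gives $y\in U$, a contradiction. Hence $v(y)=0$, that is, $y\in a+\mathbb R_+q$. □

**Corollary 5.5.**

(i) *If R1 fails, then there are $M$, $x_0$ and $g\in\mathcal G$ such that $Z(g)$ meets $\operatorname{dom} f$ and $(x_n)$ is not $D$-convergent.*

(ii) *If $f$ has an asymptote on a ray, then there are $M$, $x_0$, a point $a$ of that ray, and $g\in\mathcal G$ with $g(a+\cdot)$ positively homogeneous, such that $(x_n)$ is unbounded.*

**Proof.** (i): Apply Theorem 5.4 with $q\in\operatorname{cl}T(a)\setminus T(a)$. If $(x_n)$ were $D$-convergent, its limit would lie in $(a+\mathbb R_+q)\cap\operatorname{dom} f=\{a\}$. But $D(a,x_{n_k})$ does not tend to $0$.

(ii): Let $|f(b+tq)-\sigma t|\le B$ for all $t\ge0$. Fix $x_0\in U\setminus(b+\mathbb Rq)$. Since $D(\cdot,x_0)$ is coercive, there is a point $a=b+t_0q$, with $t_0>0$, such that $D(a,x_0)>8B$. Apply Theorem 5.4. In its second case, suppose $(x_{n_k})$ has a cluster point $y$. Then $y\in a+\mathbb R_+q$ is not extreme in $M\cap\operatorname{dom} f$, and Corollary 2.7 gives

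$$\tfrac12D(a,x_0)\le f(a)+f(2y-a)-2f(y)\le4B .$$

This is false, so $\|x_{n_k}\|\to+\infty$. □

### 5.4. Steering back and forth

**Theorem 5.6.** *If R2 fails, then there are $M$, $x_0$ and $g\in\mathcal G$ such that $Z(g)$ meets $\operatorname{dom} f$ and $(x_n)$ does not converge.*

**Proof.** The function $f$ is affine on some segment in $\operatorname{dom} f$. This segment misses $U$, and hence so does the line through it. Fix $x_0\in U$. On the plane $M$ through the segment and $x_0$, choose coordinates $(s,v)$ in which the segment is $[-4,4]\times\{0\}$ and $x_0=(0,1)$. Then $v>0$ on $M\cap U$, and $U$ contains all points with $|s|\le1$ and $0<v\le3/4$. Let

$$\mathcal H=\{v-\theta(1+s):\theta>0\}\cup\{v-\theta(1-s):\theta>0\}.$$

Every $\mathcal H$-sum vanishes at $(0,v)$ for all small $v\ge0$. By Proposition 5.1.(iv), we may therefore assume that $\mathcal H$ is convergent.

*Claim:* arbitrarily close to each $\mathcal H$-sum $g$, there is an $\mathcal H$-sum $g'$ with $s(z(g'))>1/4$.

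Let $a$ be the point with $(s,v)=(-1,0)$, and put $u=1+s$. Choose $\theta_0\in\,]0,1/4]$ so small that all functions $v-\theta(1-s)$ occurring in $g$ are negative on

$$G=\{0<u<3/2,\ 0<v<2\theta_0u\}\subseteq U .$$

Add a small multiple of $(v-\theta_0u)^+$ to $g$, and let $z$ be the resulting limit. Then $0<v(z)\le\theta_0u(z)$. If $u(z)>5/4$, the claim holds. Otherwise $z\in G$. In this case, put $\beta=D(a,z)>0$ and

$$Q=\{x\in G:u(x)\le5/4,\ v(x)\le\theta_0u(x),\ D(a,x)\ge\beta/2\}.$$

By Corollary 2.7, $D(a,x)\to0$ as $x\in G$ tends to any point with $v=0$. So $Q$ is compact. Apply Lemma 5.2 with $\eta<\beta/2$. The new limit lies in $G\setminus Q$ and satisfies the last two inequalities defining $Q$. It must violate the first, which proves the claim.

By symmetry, we can equally achieve $s(z(g'))<-1/4$. Alternate between the two, and apply Lemma 5.3 with $V_k=\{(-1)^ks>1/4\}$. The limit function vanishes at $(s,v)=(0,0)$, and its sequence does not converge. □

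## 6. The method of random Bregman projections

We can now prove the converse of Fact 1.1.(i).

**Theorem 6.1.** *Suppose $J\ge3$ and $f$ is Legendre on $\mathbb R^J$. Then the following are equivalent.*

(i) *$f$ is Bregman/Legendre.*

(ii) *$f$ satisfies R1, R2 and R3.*

(iii) *Whenever (A) holds, every sequence generated by (M) is $D$-convergent.*

(iv) *Whenever (A) holds for two sets, one of which is a plane, every sequence of alternating Bregman projections is $D$-convergent.*

**Proof.** "(ii)⇒(i)": Theorem 3.4. "(i)⇒(iii)": Fact 1.1. "(iii)⇒(iv)": this is a special case.

"(iv)⇒(ii)": Suppose a ray condition fails. Apply Corollary 5.5 or Theorem 5.6 to the first scheme. The sets $M$ and $C_g$ both meet $U$, and their intersection $Z(g)$ meets $\operatorname{dom} f$. So (A) holds, but the sequence $x_0,w_0,x_1,w_1,\dots$ is not $D$-convergent. □

Next comes the converse of Fact 1.1.(ii), for which convergence in norm is all that matters.

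**Theorem 6.2.** *Suppose $J\ge3$ and $f$ is Legendre on $\mathbb R^J$. Then the following are equivalent.*

(i) *$\operatorname{dom} f^*$ is open.*

(ii) *Whenever (A) holds and $\bigcap_iC_i\cap U\ne\emptyset$, every sequence generated by (M) converges.*

*If (i) fails, then there are a point $a\in U$, a plane through $a$, and a closed convex cone with apex $a$, for which some sequence of alternating Bregman projections tends to infinity in norm.*

**Proof.** "(i)⇒(ii)" is Fact 1.1. Suppose (i) fails. By Lemma 3.5 and Corollary 5.5.(ii), there are a plane $M$ and a cone $C_g$ with apex $a\in M\cap U$ for which the sequence is unbounded. By (4) and Lemma 2.3.(i), any cluster point would lie in $U$, and Proposition 2.4 would then give convergence. So there is no cluster point. □

In particular, for $J\geq3$ the method can diverge on a consistent problem with each function in Example 4.1, although these functions are real-analytic and strictly convex on the whole space.

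Without the constraint qualification, we have the following result on convergence in norm.

**Theorem 6.3.** *Suppose $J\ge3$ and $f$ is Legendre on $\mathbb R^J$. If every sequence generated by (M) under (A) converges, then R2 and R3 hold. The converse is true, with limits in $\bigcap_iC_i\cap\operatorname{dom} f$, provided that either R1 holds or the boundary of $\operatorname{dom} f$ contains no segment.*

**Proof.** Necessity follows from Theorem 5.6 and Corollary 5.5.(ii). Under R1, sufficiency follows from Theorem 6.1.

Now suppose the boundary contains no segment and R3 holds. By Lemma 3.5, $\operatorname{dom} f^*$ is open. Fix $c\in\bigcap_iC_i\cap\operatorname{dom} f$. If $y_n\to c$, we are done. Otherwise, along a subsequence, $\|y_n-c\|\ge2s>0$ and $q_n=(y_n-c)/\|y_n-c\|\to q$. The point $c+sq$ is the midpoint of a segment in $\operatorname{cl}U$, so it lies in $U$. By convexity and (4),

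$$D(c+sq_n,y_n)\le D(c,y_n)\le D(c,y_0).$$

By Lemma 2.3.(i), $(y_n)$ has a cluster point in $U$. Apply Proposition 2.4. □

The restriction on the dimension cannot be removed from these three theorems.

**Example 6.4.** Let $f(s,t)=\frac12s^2+\exp t$ on $\mathbb R^2$. Then $\operatorname{dom} f^*=\mathbb R\times\mathbb R_+$ is not open, and R3 fails. Nevertheless, under (A) every sequence $y_n=(s_n,t_n)$ generated by (M) is $D$-convergent.

**Proof.** Fix $c=(c_1,c_2)\in\bigcap_iC_i$. By Proposition 2.4, we only have to exclude $\|y_n\|\to+\infty$. In that case, Lemma 2.3.(i) shows that $(s_n)$ is bounded and $t_n\to-\infty$. So $(0,-1)$ is a recession direction of every $C_i$.

The vector $\nu=\nabla f(y_n)-\nabla f(y_{n+1})$ is normal to $C_{r(n+1)}$ at $y_{n+1}$. Hence $\nu_2\ge0$, that is, $t_{n+1}\le t_n$. For large $n$ we have $t_n\le c_2$, and so

$$(s_n-s_{n+1})(s_{n+1}-c_1)\ge\nu_2(c_2-t_{n+1})\ge0 .$$

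Thus $s_{n+1}$ lies between $c_1$ and $s_n$, and $y_{n+1}\in[c,y_n]+\mathbb R_+(0,-1)$. It follows that $y_{n+1}$ lies in every $C_i$ that contains $y_n$. The sequence is therefore eventually constant, a contradiction. □

Since Section 5 covers both schemes, the same classes of functions govern proximal minimization.

**Theorem 6.5.** *Suppose $J\ge2$ and $f$ is Legendre on $\mathbb R^J$.*

(i) *$f$ is Bregman/Legendre if and only if, whenever (B) holds, every sequence generated by (PM) is $D$-convergent.*

(ii) *$\operatorname{dom} f^*$ is open if and only if, whenever (B) holds and $g$ has a minimizer in $U$, every sequence generated by (PM) converges.*

**Proof.** The "if" parts follow from Theorem 3.4, Lemma 3.5, Corollary 5.5 and Theorem 5.6, applied to the second scheme.

The "only if" parts follow the usual argument [6]. For (i), inequality (5) and Lemma 3.3 show that $(y_n)$ is bounded, with all cluster points in $\operatorname{dom} f$. Let $y$ be one of them. It minimizes $g$, so $(D(y,y_n))$ is nonincreasing. By Lemma 2.6, its limit is $0$. If $y'$ is any cluster point, then (2) and continuity give $f(y)+f(y')\le2f(\frac12(y+y'))$. Hence $y'=y$ by R2. For (ii), combine (5), Lemma 2.3.(i) and Proposition 2.4. □

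**Remarks 6.6.**

- In Theorem 6.1, $D$-convergence cannot be replaced by convergence in norm. For the function in Example 4.2 with $J\geq3$, the iterates always converge, by Theorem 6.3. Yet, by Theorem 6.1, their Bregman distance from the limit need not tend to zero.
- For domains that violate R1 and also have segments in their boundary, such as the cone of positive semidefinite matrices, Theorem 6.1 settles $D$-convergence. For convergence in norm alone, we have proved only that R2 and R3 are necessary.
- The sets $C_g$ are in general not polyhedral. Our converses concern the method for arbitrary convex constraints, and they make no claim about the method restricted to hyperplanes or polyhedra.
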